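# THE NUMBER OF PARAMETRIC OPTIMA IN NETWORKS WITH MULTIPLE SINKS AND THREE OR MORE CRITERIA

Claude

*Autonomous unpublished manuscript*

A network with $n$ sinks distributes an integer flow of value $B$, and the supplies are judged by a fixed number $p\ge3$ of separable concave criteria. We count the supply vectors that uniquely maximize some weighted sum of the criteria. For $B$ sufficiently large in terms of $n$, we construct trees with $2^{\Omega(n^{p-1})}B^{p-1}$ such vectors. All but one of the criteria in these examples are linear, and for such criteria we prove a matching bound of $2^{O(n^{p-1})}B^{p-1}$ in every network. For arbitrary separable concave criteria, the count is still $O(B^{p-1})$ when $n$ is fixed. Under a single resource constraint, with $n,B>p$, the maximum drops to $\Theta(n^{\lfloor p/2\rfloor}B^{p-1})$.

---

Federgruen and Groenevelt (1986) trade off two concave criteria on the supplies to the sinks of a network. Their Multiplier Search Algorithm lists an optimal supply vector for every weighting of the two. In this paper we ask how long such a list must be when there are $p\ge3$ criteria. The answer limits every extension of their procedure, however it is implemented.

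A natural guess is the following. With two criteria, one of them linear, each interchange moves a unit to a sink with a larger linear coefficient. Each of the $B$ units thus moves fewer than $n$ times. Placing $p-1$ such problems side by side gives about $(nB)^{p-1}$ solutions, and one might expect this to be the worst case.

We show that the power of $B$ in this guess is correct, but that its coefficient can be as large as $2^{\Omega(n^{p-1})}$. With three criteria, two disjoint resource constraints already yield $2^{\Omega(n^2)}B^2$ solutions, whereas one constraint never yields more than $(n+1)B^2+2$. The exponent $n^{p-1}$ is best possible when all criteria but one are linear. Our examples require $B$ to be very large compared with $n$.

Earlier bounds do not detect this behavior. Splitting each sink into $B$ copies gives a matroid problem with linear criteria. For two criteria, Dey (1998) and Eppstein (1998) determine the worst case over matroids. For $p$ criteria, the arrangement bound for matroids (Onn 2003; see also Hausbrandt and Ruzika 2025) gives $O((nB)^{2p-2})$. This shows, incidentally, that examples like ours cannot have small $B$. A single resource constraint leads to a level in an arrangement of $nB$ hyperplanes. Here Clarkson and Shor (1989) give $O(n^{\lfloor p/2\rfloor}B^p)$, and for $p=3$ Sharir, Smorodinsky and Tardos (2001) give $O(nB^{5/2})$.

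Our construction borrows a step from the work of Tóth (2001) and Nivasch (2008) on $k$-sets: replace each line by a bundle of parallel lines, and insert a new line where two bundles cross. We apply this step alternately to different resource constraints. The alternation lets the same sinks be used repeatedly, so that $n$ sinks support on the order of $n^{p-1}$ doublings.

Section 1 states the model and the results for networks. Section 2 contains the construction, and Section 3 the upper bounds. Section 4 treats a single resource constraint, and Section 5 applies the results to the bidding model of Federgruen and Groenevelt.

## 1. Model and Results

Consider a network with integer capacities, one source and a set $T$ of $n$ sinks. For $A\subseteq T$, let $v(A)$ be the maximal flow into $A$, and write $z(A)=\sum_{j\in A}z_j$. Put $B=v(T)\ge1$. The maximal supply vectors form the set

$$Z=\{z\in\mathbf N^T:\ z(A)\le v(A)\text{ for }A\subseteq T,\ z(T)=B\}.$$

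Its convex hull $Q$ is the base polytope of an integer polymatroid. With $e^j$ denoting a unit vector, we use three standard facts (see Fujishige 2005 and Murota 2003).

- **(F1)** If $y,z\in Z$ and $y_i>z_i$, there is a $j$ with $y_j<z_j$ such that $y-e^i+e^j$ and $z+e^i-e^j$ are in $Z$.
- **(F2)** The intersection of $Q$ with an integer box has integer vertices.
- **(F3)** If $z$ maximizes $\mu\cdot z$ over $Q$, then $z(A)=v(A)$ for every set $A=\{j:\mu_j\ge t\}$.

Let $d=p-1\ge2$. The criteria are $r^k(z)=\sum_jr^k_j(z_j)$, $k=0,\dots,d$, with every $r^k_j$ concave. Adding a multiple of $z(T)$ makes them increasing without affecting comparisons within $Z$.

We call $z\in Z$ *extreme* if it is the unique maximizer over $Z$ of $\sum_k\lambda_kr^k$ for some positive weights $\lambda$. A list that offers an optimum for every weighting must contain all extreme vectors. Note that extreme vectors remain extreme under sufficiently small perturbations of the criteria.

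**Theorem 1.** *Let $n\ge12d$ and $m=\lfloor n/(6d)\rfloor-1$. For every $B$ sufficiently large in terms of $n$ and $d$, there are a tree network of depth two and separable concave criteria, with $r^1,\dots,r^d$ linear, for which the number of extreme vectors is at least*

$$\tfrac12\,n^{-2d}\,2^{m^d}\lfloor B/d\rfloor^d .$$

**Theorem 2.** *If $r^1,\dots,r^d$ are linear, the number of extreme vectors in any network is at most*

$$(d+1)!\;n^{3d}\,(2^d+1)^{\binom nd/2}\,B^d .$$

**Theorem 3.** *For arbitrary separable concave criteria, the number of extreme vectors in any network is at most $C(n,d)B^d$, where $C(n,d)$ depends only on $n$ and $d$.*

Thus, for fixed $d$ and linear $r^1,\dots,r^d$, the worst-case coefficient of $B^d$ is $2^{\Theta(n^d)}$.

When $r^1,\dots,r^d$ are linear, let $g_j\in\mathbf R^d$ collect their coefficients at sink $j$. Taking $\lambda_0=1$, the objective is

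$$r^0(z)+\sum_j(g_j\cdot\lambda)z_j,\qquad \lambda=(\lambda_1,\dots,\lambda_d). \tag{1}$$

In constructing examples we may let $\lambda$ range over $\mathbf R^d$. Indeed, subtracting a large multiple of $r^1+\dots+r^d$ from $r^0$ translates any finite set of parameter values into the positive orthant.

## 2. Trees

Partition $T$ into *branches* $T_1,\dots,T_d$. Join the source to $d$ intermediate nodes, and join the $i$th of these to the sinks in $T_i$. All arcs serving branch $i$ have capacity $B_i$. Then

$$Z=\{z\in\mathbf N^T:\ z(T_i)=B_i,\ i=1,\dots,d\}.$$

### Junctions

An *item* of sink $j$ is an affine function $c+g_j\cdot\lambda$. A *layout* consists of the budgets $B_i$ and a finite list of items for each sink. It defines an objective (1) if we let $r^0_j(k)$ be the sum of the $k$ largest constants $c$ of sink $j$. (Short lists are padded with items too low to matter at the finitely many parameter values considered.) An optimal solution selects the $B_i$ largest items in each branch $i$.

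A *frame* consists of one pair of sinks $\{a_i,b_i\}\subseteq T_i$ for each $i$, such that the $d$ differences $g_{b_i}-g_{a_i}$ are linearly independent. A point $\lambda$ is a *junction* with this frame if, in every branch $i$:

- an item of $a_i$ and an item of $b_i$ have a common value $\mu_i(\lambda)$;
- no other item of the branch has this value;
- exactly $B_i-1$ items of the branch are larger.

The $2d$ tied items determine the junction. It survives, slightly displaced, any small change in the constants.

**Lemma 1.** *A layout with $N$ junctions has at least $Nn^{-2d}$ extreme vectors.*

**Proof.** By independence, we can move slightly away from a junction so that $a_i$ wins the tie in every branch. The optimum $z$ is then unique. The tied items were the $z_{a_i}$th largest of $a_i$ and the $(z_{b_i}+1)$st largest of $b_i$. Hence $z$ and the frame determine the junction. There are at most $n^{2d}$ frames. ∎

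### Splitting a Frame

Given a frame and a sink $x\in T_i$, write

$$g_x-g_{a_i}=\sum_{k=1}^d\beta_k(g_{b_k}-g_{a_k}). \tag{2}$$

We say that $x$ *splits* the frame if $0<\beta_i<1$. Equivalently, a nonzero linear function that vanishes on the other $d-1$ differences places $g_x$ strictly between $g_{a_i}$ and $g_{b_i}$. The two *children* are the frames obtained by replacing $\{a_i,b_i\}$ with $\{a_i,x\}$ and with $\{x,b_i\}$. The split is *generic* if all $\beta_k$ are nonzero.

The next lemma is the bundling step. It introduces new items but no new sinks.

**Lemma 2.** *Fix a layout, a branch $i$ and a set $J$ of junctions. Let $J_0\subseteq J$ be empty, or consist of junctions with a common frame that is split generically by $x\in T_i$. For every integer $K>|J_0|$ there is a layout, with $B_i$ replaced by $KB_i$, in which*

(a) *each junction in $J\setminus J_0$ gives rise to at least $K-|J_0|$ junctions with the same frame;*

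(b) *each junction in $J_0$ gives rise to at least $K-|J_0|$ junctions with each of the two child frames.*

*All these junctions are distinct.*

**Proof.** For $\lambda^*\in J_0$, define an affine function with gradient $g_x$ by

$$\rho_{\lambda^*}(\lambda)=\mu_i(\lambda^*)+g_x\cdot(\lambda-\lambda^*).$$

We first arrange that

$$\rho_{\lambda^*}(\lambda')\ne\mu_i(\lambda')\quad\text{for all }\lambda^*\in J_0,\ \lambda'\in J\setminus\{\lambda^*\}. \tag{3}$$

If $c_{a_k},c_{b_k}$ are the constants of the items tied at $\lambda^*$, then (2) gives

$$\mu_i(\lambda^*)-g_x\cdot\lambda^*=c_{a_i}+\sum_k\beta_k(c_{b_k}-c_{a_k}).$$

All $2d$ constants occur with nonzero coefficients. The quantity $\mu_i(\lambda')-g_x\cdot\lambda'$ is a linear form in the constants of a different set of $2d$ items. The two forms differ, so a small perturbation of the constants achieves (3).

For $\lambda^*\in J$, let $e(\lambda^*)$ count the other junctions $\lambda'\in J_0$ with $\rho_{\lambda'}(\lambda^*)>\mu_i(\lambda^*)$. Put $K^*=K-e(\lambda^*)$, so that $K-|J_0|\le K^*\le K$.

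If $J_0\neq\varnothing$, put $\beta=\beta_i$, $\delta_{a_i}=\beta$ and $\delta_{b_i}=1-\beta$. Set all remaining $\delta_j$ equal to 1. Choose a small $\varepsilon>0$ and make two changes in branch $i$:

1. Replace each item $f$ of each sink $j$ by the $K$ copies $f-\varepsilon\delta_jk$, $k=1,\dots,K$.
2. For each $\lambda^*\in J_0$, give sink $x$ one *relay* item $\rho_{\lambda^*}-\varepsilon\beta(1-\beta)(K^*+\tfrac12)$.

Now fix any $\lambda^*\in J$, and let $\{a_k,b_k\}$, $k=1,\dots,d$, denote its frame. Choose $\xi$ with $(g_{b_k}-g_{a_k})\cdot\xi$ equal to 1 for $k=i$ and to 0 otherwise. Consider the points $\lambda^*+\varepsilon t\xi$, with $t$ in a bounded interval. For small $\varepsilon$, the junction conditions persist at these points in all branches other than $i$.

In branch $i$, call an item *local* if it is a copy of one of the two tied items, or the relay of $\lambda^*$. By (3), exactly $K(B_i-1)+e(\lambda^*)=KB_i-K^*$ nonlocal items exceed all local ones, and the other nonlocal items are below them. We therefore obtain a junction whenever exactly two local items tie and exactly $K^*-1$ local items are larger.

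If $\lambda^*\notin J_0$, this happens where copy $k$ of the first tied item meets copy $K^*+1-k$ of the second, for $k=1,\dots,K^*$. This proves (a).

If $\lambda^*\in J_0$, subtract $\rho_{\lambda^*}$ from the local items and divide by $\varepsilon$. Copy $k$ at $a_i$, copy $l$ at $b_i$ and the relay take the respective values

$$-\beta(t+k),\qquad(1-\beta)(t-l),\qquad-\beta(1-\beta)(K^*+\tfrac12).$$

Put $\theta=t+\beta(K^*+\frac12)$. The first value exceeds the third if and only if $k<K^*+\frac12-\theta$. The second exceeds the third if and only if $l<\theta$. Hence the relay ties with an item of $a_i$ at $\theta=\frac12,\dots,K^*-\frac12$, and with an item of $b_i$ at $\theta=1,\dots,K^*$. In each case exactly $K^*-1$ local items are larger. This proves (b).

Junctions arising from the same $\lambda^*$ have different tied items. Those arising from different members of $J$ lie in disjoint neighborhoods. ∎

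A *splitting tree* is a finite rooted binary tree of frames in which the children of each internal node arise from a split. The same frame may occur at several nodes.

**Lemma 3.** *Suppose the vectors $g_j$ admit a splitting tree with $W$ leaves. After a small perturbation of these vectors, all sufficiently large budgets $B_1,\dots,B_d$ admit a layout with at least $\frac12WB_1\cdots B_d$ junctions.*

**Proof.** Splitting is an open condition. Also, each $\beta_k$ in (2) is a rational function of the vectors that does not vanish identically, since $x$ is not in the frame. We may thus assume that all splits in the tree are generic.

Start with all budgets equal to 1, and give each sink of the root frame one item with constant 0. Then $\lambda=0$ is a junction. Carry out the splits one at a time, from the root down. We maintain disjoint sets of junctions, one for each current leaf and having that leaf's frame. Each set has size at least $\gamma$ times the product of the current budgets, where initially $\gamma=1$.

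To split a leaf, apply Lemma 2 with $J_0$ its set and $J$ the union of all sets. This multiplies $\gamma$ by $1-|J_0|/K$. Taking each $K$ large enough, we finish with $\gamma\ge\frac34$ and with some budgets $B_i'$.

Finally, apply Lemma 2 to each branch with $J_0=\varnothing$ and $K=\lfloor B_i/B_i'\rfloor$. Raise the budget to exactly $B_i$ by adding the corresponding number of very high items. For large $B_1,\dots,B_d$, this leaves $\gamma\ge\frac12$. ∎

### A Large Splitting Tree

It remains to find few vectors that allow many splits. We arrange the frames as the states of a counter with $d$ digits. Advancing the first digit doubles the number of leaves, and a carry loses nothing.

**Lemma 4.** *For every $m\ge1$, there are branches with at most $6(m+1)$ sinks each that admit a splitting tree with at least $2^{m^d}$ leaves.*

**Proof.** Identify the sinks of each branch with their vectors in $\mathbf R^d$. Let $s_i(k)=12^{-k(m+1)^{i-1}}$. The branches contain the following vectors.

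| Branch | Vectors | Range |
|---|---|---|
| every $T_i$ | $\pm s_i(k)e^i$ | $0\le k\le m$ |
| $T_1$ | $\frac14s_1(k)(\pm e^1\pm e^2)$ | $0\le k<m$ |
| $T_2$ | $2s_2(k)e^1$ | $0\le k\le m$ |
| $T_i$, $i<d$ | $\pm(\frac12s_i(m)e^i+3e^{i+1})$ | |
| $T_i$, $i>1$ | $\pm2s_i(k)(e^{i-1}+e^i)$ | $1\le k\le m$ |

No branch has more than $6(m+1)$ vectors.

Let $W(\tau)$ be the supremum of the number of leaves over all splitting trees with root $\tau$. For any split, $W(\tau)$ is at least the sum of the values of its children. Write $[u]$ for the pair $\{-u,u\}$. We use the following rule.

*Replacement rule.* If replacing a pair $[u]$ of a frame by $[u']$ from the same branch strictly decreases the absolute determinant of the differences, and leaves it nonzero, then $W$ does not increase.

To see this, let $\xi$ be orthogonal to the other differences. Choose signs so that $0<\xi\cdot u'<\xi\cdot u$. Split $[u]$ at $-u'$, and then split $\{-u',u\}$ at $u'$.

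For $\alpha\in\{0,\dots,m\}^d$, let $W_\alpha$ be the value of the frame with pairs $[s_i(\alpha_i)e^i]$. Each of the next two operations involves only the pairs in positions $i$ and $i+1$, and vectors in the plane spanned by $e^i$ and $e^{i+1}$. The other differences span the remaining coordinates, so we may compute in that plane, with coordinates $(X,Y)$.

*Doubling.* Suppose $\alpha_1<m$, and put $s=s_1(\alpha_1)$ and $t=s_2(\alpha_2)$. The first two pairs are $[(s,0)]$ and $[(0,t)]$. The vector $(2t,0)$ splits the second pair into $\{(0,t),(2t,0)\}$ and $\{(0,-t),(2t,0)\}$. Treat the former child as follows.

1. The function $X+2Y$ is constant on its second pair. Since $3s/4<s$, we may replace $[(s,0)]$ by $[(s/4,s/4)]$.
2. The function $X-Y$ vanishes on the new first pair. At $(0,t)$, $(0,-t)$ and $(2t,0)$ it takes the values $-t<t<2t$. Thus $(0,-t)$ splits the second pair, and one child again has second pair $[(0,t)]$.
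3. In this child, replace $[(s/4,s/4)]$ by $[(s/12,0)]$.

The latter child is the mirror image of the former and leads to the same frame. Consequently,

$$W_\alpha\ge2W_{\alpha+e^1}. \tag{4}$$

*Carrying.* Suppose $i<d$, $\alpha_i=m$ and $\alpha_{i+1}<m$. Put $s=s_i(m)$, $t=s_{i+1}(\alpha_{i+1})$ and $t'=s_{i+1}(\alpha_{i+1}+1)$. Since $(m+1)^i\ge m(m+1)^{i-1}+1$, we have $t'\le st/12$. Change the pairs $[u],[w]$ in positions $i,i+1$ according to the following table.

| $u$ | $w$ | Absolute determinant |
|---|---|---|
| $(s,0)$ | $(0,t)$ | $st$ |
| $(s/2,3)$ | $(0,t)$ | $st/2$ |
| $(s/2,3)$ | $(2t',2t')$ | $(6-s)t'$ |
| $(1,0)$ | $(2t',2t')$ | $2t'$ |
| $(1,0)$ | $(0,t')$ | $t'$ |

The determinants are positive and strictly decreasing, so

$$W_\alpha\ge W_{\alpha-me^i+e^{i+1}}. \tag{5}$$

We claim that $W_\alpha\ge2^{m^i}W_{\alpha+me^i}$ whenever $\alpha_1=\dots=\alpha_i=0$. For $i=1$, apply (4) $m$ times. To pass from $i$ to $i+1$, apply the claim for $i$ followed by (5), and do this $m$ times. The case $i=d$ gives $W_0\ge2^{m^d}$. ∎

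**Proof of Theorem 1.** Lemma 4 uses at most $6d(m+1)\le n$ sinks. Place any remaining sinks in $T_d$, with padding items only. Divide $B$ into $d$ budgets of at least $\lfloor B/d\rfloor$ each, and apply Lemmas 3 and 1. ∎

## 3. General Networks

### One Concave Criterion

The optimal solutions of (1) form a $d$-dimensional polyhedral surface in $Q$, as in the coherent sections of Billera and Sturmfels (1992). We bound its size by integrating a constant differential form that is positive on every piece. This is the method of calibrations (Harvey and Lawson 1982). The form is obtained here from a sparse linear system in $\binom nd$ unknowns, which accounts for the exponent in Theorem 2.

Call the vectors $e^i-e^j$, $i\ne j$, *interchanges*.

**Lemma 5.** *The differences between maximizers of a separable concave function on $Z$ span a space generated by interchanges.*

**Proof.** Apply (F1) to distinct maximizers $y$ and $z$. By concavity, the sum of the two objective values does not decrease, so both new vectors are maximizers. Repeating this step joins $y$ to $z$ by interchanges through maximizers. ∎

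**Proof of Theorem 2.** If $\dim Q\le d$, then $|Z|\le(B+1)^d$, which suffices. Assume $\dim Q>d$. Write $Gz=\sum_jz_jg_j$, and let $F(\lambda)$ be the convex hull of the maximizers of (1) over $Z$, for $\lambda\in\mathbf R^d$.

*General position.* Perturb the $g_j$ so that any $d$ independent interchanges have independent images under $G$. Then $GQ$ has dimension $d$.

We can also make $G$ injective on every $F(\lambda)$. Suppose $G$ is not injective on the convex hull of a set $Y\subseteq Z$. Fix coefficients $\gamma_z$, $z\in Y$, such that $\sum\gamma_z=0$ and $\sum\gamma_zz$ is a nonzero vector in the kernel of $G$. The objective can be constant on $Y$ only if $\sum\gamma_zr^0(z)=0$. Adding a small generic linear function to $r^0$ destroys these finitely many equalities.

*The surface.* Let $\bar r$ be the least concave majorant of $r^0$ on $Q$, and put

$$R(y)=\max\{\bar r(z):z\in Q,\ Gz=y\},\qquad y\in GQ.$$

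This function is concave and polyhedral. If $-\lambda$ is a supergradient at $y$, all maximizers lie in $F(\lambda)$. There is therefore a unique maximizer $\sigma(y)$.

The maximal domains of linearity of $R$ are the images of the $d$-dimensional sets $F(\lambda)$, which we call *pieces*. On each such image, $\sigma$ is the affine inverse of $G$. Hence $\sigma$ is continuous and piecewise affine. Every extreme vector is a vertex of a piece.

*The form.* Let $S$ range over the $d$-element subsets of $T$. For a matrix $f$ whose columns are $d$ interchanges, let $f_S$ be its minor with rows $S$. Consider the system

$$\sum_S\omega_Sf_S\ge1\quad\text{for all such }f\text{ with }\det(Gf)>0. \tag{6}$$

By the Cauchy–Binet formula, a large multiple of the vector of minors of $G$ is a solution.

Each $f$ is totally unimodular and has at most $2^d$ nonzero minors $f_S$. A feasible system has a solution determined by a nonsingular square subsystem, with the other unknowns zero. Cramer's rule and Hadamard's inequality thus give a solution of (6) with

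$$|\omega_S|\le(2^d+1)^{\binom nd/2}. \tag{7}$$

By Lemma 5, each piece can be written as $F=z^0+fD_F$. Here $z^0\in Z$, the matrix $f$ is as in (6), and $D_F\subset\mathbf R^d$. Total unimodularity implies that $D_F$ has integer vertices. Triangulating it into simplices of volume at least $1/d!$, we see that it has at most $(d+1)!\operatorname{vol}(D_F)$ vertices.

Let $\sigma_S$ consist of the coordinates of $\sigma$ in $S$. A change of variables gives $\int_{GF}\det\nabla\sigma_S=f_S\operatorname{vol}(D_F)$. Summing over the pieces and using (6), the number of extreme vectors is at most

$$(d+1)!\sum_S\omega_S\int_{GQ}\det\nabla\sigma_S . \tag{8}$$

*The boundary.* The preimage in $Q$ of a facet of $GQ$ is a face of $Q$. By Lemma 5 and general position, the direction space of this face is spanned by exactly $d-1$ independent interchanges, and $G$ is injective on it. Thus $\sigma$ is affine on each facet, and there are at most $2\binom n2^{d-1}\le n^{2d}$ facets.

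By Stokes' theorem, the integrals in (8) depend only on the boundary values of $\sigma$. Divide $GQ$ into pyramids over its facets, with a common interior apex. Replace $\sigma$ by the map that agrees with it on the boundary and at the apex, and is affine on each pyramid. The new $\sigma_S$ maps each pyramid affinely into $[0,B]^d$. Hence each integral in (8) is at most $n^{2d}B^d$ in absolute value. Together with (7), this proves the theorem. ∎

### Arbitrary Concave Criteria

Let $\Delta_j(k)\in\mathbf R^p$ be the vector of increments of the criteria when the supply to $j$ rises from $k-1$ to $k$. After a perturbation, each component is strictly decreasing in $k$. The following argument is a discrete form of the cone criterion for rectifiability (see Mattila 1995).

**Proof of Theorem 3.** Extend $\Delta_j$ to $k=0$ and $k=B+1$, keeping it strictly decreasing. Interpolate each $r^k_j$ linearly between integers.

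Let $z$ be extreme, with weights $\lambda\in\mathbf R^p$. By (F2), $z$ maximizes the interpolated objective on $Q$. Hence the objective has a supergradient $\mu$ at $z$ such that $z$ maximizes $\mu\cdot y$ over $y\in Q$. We can write $\mu_j=\lambda\cdot b_j$, with $b_j$ on the segment between $\Delta_j(z_j+1)$ and $\Delta_j(z_j)$.

Partition $T$ into the level sets $A_1,\dots,A_h$ of $\mu$, in decreasing order, and let $i(j)$ be the index of the set containing $j$. By (F3), this ordered partition determines all sums $z(A_i)$. Define the subspace

$$L(z)=\{(\lambda'\cdot b_j-\nu_{i(j)})_{j\in T}:\ \lambda'\in\mathbf R^p,\ \nu\in\mathbf R^h\}.$$

It contains the indicator vectors of the $A_i$. Its dimension is at most $d+h$, because $\lambda$ and the values of $\mu$ give the zero vector.

Classify the extreme vectors by their ordered partition, the parities of their coordinates, and the set of sign patterns occurring in $L(z)$. The number of classes is bounded in terms of $n$.

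Let $z'$ be in the class of $z$, with weights $\lambda'$ and supergradient $\mu'$. If $z'_j>z_j$, then $z_j'\ge z_j+2$, and

$$\mu'_j\le\lambda'\cdot\Delta_j(z'_j)<\lambda'\cdot\Delta_j(z_j+1)\le\lambda'\cdot b_j .$$

Likewise, $z'_j<z_j$ implies $\mu'_j>\lambda'\cdot b_j$. Thus some vector of $L(z)$ has the same sign as $z'-z$ wherever the latter is nonzero.

For each class that can occur, fix one of its subspaces $L$, independently of the problem instance. Let $\mathcal C$ be the set of $y\in\mathbf R^T$ for which some $\ell\in L$ satisfies $y_j\ell_j>0$ whenever $y_j\ne0$. This is a finite union of closed faces of orthants, and it contains all differences within the class. The orthogonal projection $\Pi$ onto $L$ vanishes at no nonzero point of $\mathcal C$. By compactness, $\|\Pi y\|\ge c\|y\|$ on $\mathcal C$, for some $c=c(n,d)>0$.

The projections of the vectors in one class are therefore at least $c$ apart. They have norm at most $B$. Since the $h$ sums $z(A_i)$ are fixed, they lie in an affine subspace of dimension at most $d$. By comparing volumes, the class has at most $(1+2B/c)^d$ members. ∎

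## 4. A Single Resource Constraint

We now show that the growth in Theorem 1 requires more than one constraint. Write $\bar m=\min(m,p-m)$ and

$$U(n,B)=\sum_{m=0}^p\binom{n+\bar m-1}{\bar m}\binom{B-m+p-1}{p-1}.$$

**Theorem 4.** *Let $Z=\{z\in\mathbf N^T:z(T)=B\}$, possibly with upper bounds on the individual supplies. For arbitrary separable concave criteria, there are at most $U(n,B)$ extreme vectors. If $n>p$, some instance has at least $U(n-p,B)-\binom{B-1}{p-1}$.*

For fixed $p$, the ratio of these bounds tends to 1 as $n\to\infty$, uniformly in $B$. Both are $\Theta(n^{\lfloor p/2\rfloor}B^{p-1})$ for $n,B>p$. For $p=3$, we have $U(n,B)=(n+1)B^2+2$.

The proof applies the argument of McMullen (1970) to a random polytope. Related uses of random sampling and of $h$-vectors for arrangements appear in Clarkson (1993), Mulmuley (1993) and Wagner (2006). The additional point here is that the hyperplanes of one sink are level sets of a single function, so that they can be treated as one facet.

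We recall the facts needed (McMullen 1970, Kalai 1988). Order the vertices of a simple $p$-polytope $P$ so that each nonempty face has exactly one local maximum. The number $h_m(P)$ of vertices with $m$ higher neighbors does not depend on the order. Moreover, $h_0=1$ and $h_m=h_{p-m}$, and summation over the facets gives

$$\sum_Fh_m(F)=(p-m)h_m(P)+(m+1)h_{m+1}(P). \tag{9}$$

**Proof of Theorem 4.** Upper bounds on supplies can be enforced by very negative increments, so we omit them. After adding constants and perturbing, we may assume $\Delta_j(1)>\dots>\Delta_j(B)>0$ componentwise. Continue each sequence so that it decreases strictly to zero, with the hyperplanes $\Delta_j(k)\cdot w=1$ and $w_i=0$ in general position in $\mathbf R^p$.

A *corner* is a point $w\ge0$ lying on $p$ of these hyperplanes. Let $s(w)\le p$ count its hyperplanes of the first kind; these belong to distinct sinks. Let $\ell(w)$ count the pairs $(j,k)$ with $\Delta_j(k)\cdot w>1$. Fix a linear function $u$ that takes distinct values at the corners.

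For $0<x<1$, choose independent indices $k_j\ge1$ with $\Pr(k_j=k)=(1-x)x^{k-1}$. Consider the simple polytope

$$P=\{w\ge0:\ \Delta_j(k_j)\cdot w\le1,\ j\in T\}.$$

A corner $w$ is a vertex of $P$ with probability $(1-x)^{s(w)}x^{\ell(w)}$. When it is a vertex, its edge directions do not depend on the sample. Call the number of these directions along which $u$ increases the *index* of $w$. Then

$$H_m(x):=\frac{\mathbf E\,h_m(P)}{(1-x)^p}=\sum_{w\text{ of index }m}\frac{x^{\ell(w)}}{(1-x)^{p-s(w)}}. \tag{10}$$

Each summand is a power series with nonnegative coefficients.

Let $F$ be the facet of $P$ given by a specified one of its $n+p$ constraints, with $h_m(F)=0$ if $F$ is empty. We claim that

$$(1-x)^{-p}\,\mathbf E[h_m(P)-h_m(F)]\quad\text{has nonnegative coefficients.} \tag{11}$$

Consider the constraint of sink $j$. Interpolate $\Delta_j(t)$ linearly for $t\ge1$, and put $\Delta_j(t)=\Delta_j(1)/t$ for $0<t<1$. For nonzero $w\ge0$, let $\phi(w)$ be the unique $t$ with $\Delta_j(t)\cdot w=1$, and set $\phi(0)=0$. Order the corners lexicographically by $(\phi,u)$. The origin is lowest. Comparison with any other corner $w$ agrees with lexicographic comparison by the two linear functions $w'\mapsto\Delta_j(\phi(w))\cdot w'$ and $u$.

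It follows that every face of $P$ has one local maximum, and that the number of higher neighbors of a vertex does not depend on the sample. The vertices of $F$ are highest in this order. Hence $h_m(P)-h_m(F)$ counts the vertices outside $F$ with $m$ higher neighbors. These are exactly the vertices of $P$ in a fixed set of corners, so (11) follows as in (10). For a constraint $w_i\ge0$, use the order $(-w_i,u)$ instead.

Sum (11) over the $n+p$ constraints and apply (9). Coefficient by coefficient, we obtain $(m+1)H_{m+1}\le(n+m)H_m$. Since $H_0=(1-x)^{-p}$ and $H_m=H_{p-m}$, this gives the coefficientwise bound

$$H_m\le\binom{n+\bar m-1}{\bar m}(1-x)^{-p}. \tag{12}$$

Now let $z$ be extreme. Scaling its weights gives a $w>0$ for which $\Delta_j(k)\cdot w>1$ when $k\le z_j$, and $\Delta_j(k)\cdot w<1$ otherwise. Thus $z$ corresponds to a bounded cell of the arrangement.

Let $w^*$ be the corner maximizing $u$ on the closure of this cell. It determines the cell, because only one of the $2^p$ cones at $w^*$ has $u$ decreasing along all its edges. If $w^*$ has index $m$, the cell violates exactly $m$ of the constraints through $w^*$. Hence $\ell(w^*)=B-m$. By (10), the number of such corners is at most the coefficient of $x^{B-m}$ in $H_m$. Summing (12) over $m$ gives $U(n,B)$.

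For the lower bound, take a Schlegel diagram of the cyclic $p$-polytope with $n$ vertices. This is a regular triangulation of points $g_j\in\mathbf R^d$ (Ziegler 1995). That is, there are constants $c_j$ such that, for each maximal simplex $S$, the largest of the values $c_j+g_j\cdot\lambda$ is attained exactly on $S$ at some $\lambda=\lambda_S$. In (1), put $r^0_j(k)=c_jk-\varepsilon k^2$.

Let $z\in Z$ have its support in $S$. By affine independence, there is a $y$ for which $g_j\cdot y-2z_j$ is constant on $S$. Take $\lambda=\lambda_S+\varepsilon y$, with $\varepsilon$ small. Every optimum $z'$ then has its support in $S$, where the objective equals a constant minus $\varepsilon\|z'-z\|^2$. Thus $z$ is extreme.

The number of $z\in Z$ supported on a proper face of the cyclic polytope is $U(n-p,B)$ (Stanley 1975). The diagram omits one facet, which removes $\binom{B-1}{p-1}$ vectors. ∎

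## 5. The Bidding Model

In the application of Federgruen and Groenevelt, each client in a pool $I$ has a quota of lease applications and may file at most once for each of $n$ parcels. The supply $z_j$ is the number of clients filing for parcel $j$. Their two criteria have the form $\sum_jq_j(z_j)$ and $\sum_jV_jq_j(z_j)$, where $V_j$ is the estimated value of parcel $j$. With $d$ competing estimates, the criteria become

$$\sum_jq_j(z_j)\qquad\text{and}\qquad\sum_jV_j^kq_j(z_j),\quad k=1,\dots,d. \tag{13}$$

We allow arbitrary positive values $V_j^k$ and arbitrary increasing concave functions $q_j$.

**Proposition 1.** *Fix $d\ge2$.*

(a) *If all clients have the same quota $a\le n$, there are at most $U(n,a|I|)$ extreme vectors.*

(b) *For every large $n$, there are instances with only $d$ distinct quotas, arbitrarily many clients, and $2^{\Omega(n^d)}|I|^d$ extreme vectors.*

**Proof.** (a) Here $v(A)=|I|\min(|A|,a)$. Thus $Z$ is given by $z(T)=a|I|$ and $0\le z_j\le|I|$, and Theorem 4 applies.

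(b) Take a layout from Section 2 with all budgets equal to a large integer $b$. Choose a parameter value for each of its extreme vectors. After translating and scaling, these values lie in the simplex $\lambda>0$, $\sum_k\lambda_k<1$. For each $i$, introduce $b$ clients with quota $1+|T_1|+\dots+|T_{i-1}|$.

For $j\in T_i$, let $c_{j1}\ge\dots\ge c_{jb}$ be the largest constants of sink $j$. Give $q_j$ increments $2^{-i}(1+\varepsilon c)$, where $c=c_{jk}$ for unit number $(d-i)b+k$. Use $c=c_{j1}$ for earlier units and $c=c_{jb}$ for later ones. Put $V_j^k=1+\varepsilon g_{jk}$. With weights $(1-\sum_k\lambda_k,\lambda)$ on the criteria (13), such a unit is worth

$$2^{-i}\bigl(1+\varepsilon(c+g_j\cdot\lambda)+O(\varepsilon^2)\bigr).$$

For small $\varepsilon$, every unit in $T_i$ is worth more than every unit in $T_{i+1}$. In an optimal plan, a client of group $i$ therefore files for all parcels in $T_1,\dots,T_{i-1}$ and for one parcel in $T_i$. The remaining choice is that of the tree problem, and its strict comparisons between items are preserved. Since $|I|=db$, Lemmas 1, 3 and 4 complete the proof. ∎

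With three criteria, a second client quota thus changes the worst-case coefficient of $|I|^2$ from a polynomial in $n$ to at least $2^{\Omega(n^2)}$. The functions $q_j$ in part (b) are specially constructed, and we make no such claim for the functions $z_j/(z_j+F_j)$ of the original application. It also remains open whether $C(n,d)$ in Theorem 3 can be taken to be $2^{O(n^d)}$.
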